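\documentclass[draftclsnofoot, onecolumn, 10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{When Active State Cancellation Fails: A Three-User Interference
Channel with a Non-Polyhedral Degrees-of-Freedom Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a three-user Gaussian interference channel in which one additive
state reaches all receivers and is non-causally known at all transmitters. The
third user hears the first two but is not heard by them. We ask what the
degrees-of-freedom (DoF) region looks like when the linear equations of active
interference cancellation have no solution. If they have a solution, the state
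costs no DoF. Otherwise the answer depends on a cross-ratio $\lambda$ of the
gains. For irrational $\lambda$, nothing is lost. For $\lambda=p/q$ in lowest
terms with $|pq|\ge2$, and state power at least the signal power, we determine
the gain over time division along the whole boundary, to within absolute
constant factors. It is of order $d_*\log|pq|/\log(|pq|+d_*/\delta)$, where
$d_*=\min\{d_1,d_2\}$ and $\delta=1-d_1-d_2$. The region is therefore not a
polytope, and not even a semialgebraic set. The converse rests on an inverse
theorem for the first two users: near their sum capacity, the state forces
additive structure on every code.
\end{abstract}

\section{Introduction}\label{sec_intro}
Channels with a state known non-causally at the transmitter were solved by
Gel'fand and Pinsker~\cite{gp}, and Costa~\cite{costa} showed that an additive
Gaussian state does not reduce the capacity of a Gaussian link. Lattice
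strategies extend this to arbitrary states~\cite{esz}. The state is also free
in the Gaussian multiple access and broadcast channels if every transmitter
knows it~\cite{kim}. It is costly when one message must reach receivers with
different states~\cite{khisti}, or when each transmitter knows only a part of
it~\cite{philosof,ghasemi}.

The two-user interference channel (IC) with a common state known at both
transmitters was studied by Zhang, Jiang, and Cui~\cite{zjc}. They added to
dirty-paper coding a mechanism called \emph{active interference cancellation},
in which each transmitter spends some power on a multiple of the state.
Duan, Liang, and Shamai~\cite{duan} and Sun \emph{et al.}~\cite{sun} later
found channel parameters for which boundary points of the state-free capacity
region remain achievable. In these works the state-free region serves as the
outer bound.

With three users, the state-free IC is sensitive to the arithmetic of its
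gains. Etkin and Ordentlich~\cite{eo} showed that its DoF are discontinuous at
nonzero rational gains, and that codes built from digit expansions can still
beat time division for certain rational gains. Wu, Shamai, and
Verd\'u~\cite{wsv} and Stotz and B\"olcskei~\cite{sb} connected the DoF with
entropy inequalities for sums. Closest in spirit to our converse is a
finite-field example of Shirani and Pradhan~\cite{sp}, where the need to align
interference forces optimal codes to be close to coset codes. In our channel it
is the state that forces such structure, and the structure \emph{prevents}
alignment.

In this paper, we start from the one situation in the model of~\cite{zjc} where
no choice of cancellation coefficients removes the state from both receivers.
It occurs in the degraded case: the receivers see the same sum of the inputs,
but different multiples of the state. The two users can still reach their sum
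DoF by time division, so any damage must be sought in the codes that remain
available to them. We measure it by the DoF $d_3$ of a third user who has to
live with their interference. For a rational cross-ratio $p/q\neq\pm1$, the
triple $(\frac12,\frac12,\frac14)$ is achievable without the state. With a
state at least as strong as the signals, we show that $d_1=d_2=(1-\delta)/2$
leaves the third user
\[
d_3=\Theta\left(\frac{\log|pq|}{\log(1/\delta)}\right)\qquad\text{as }\delta\to0,
\]
and we give matching bounds, up to absolute constant factors, on the gain over
time division for all other $(d_1,d_2)$. The converse allows non-causal
encoders of any block length, while the schemes use the state only causally.

Section~\ref{sec_model} sets up the model, and Section~\ref{sec_free} treats
the cases without loss. The inverse theorem is stated in
Section~\ref{sec_inverse}. Section~\ref{sec_rational} contains the main result
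and its extension to weaker states, and Section~\ref{sec_conclusion} lists what
remains open. Two proofs are deferred to the appendices.

\section{Channel Model}\label{sec_model}
\subsection{The Gaussian Channel and Its DoF Region}
The outputs are
\begin{equation}\label{eq_model}
Y_i=\sum_{j=1}^3h_{ij}X_j+S+Z_i,\qquad i=1,2,3,
\end{equation}
where $h_{13}=h_{23}=0$ and the other seven entries of $\mathbf H=(h_{ij})$ are
nonzero real numbers. The noises $Z_i\sim\mathcal N(0,1)$ and the state
$S\sim\mathcal N(0,K)$ are independent and i.i.d.\ in time. Users $1$ and $2$
alone form the Gaussian channel of~\cite{zjc}. The messages $M_1,M_2,M_3$ are
uniform and independent. Encoder $j$ maps $M_j$ and the whole state sequence to
a codeword of length $n$ and energy at most $nP$, and decoder $j$ sees only
$Y_j$. Rates are achievable if the average error probability can be made to
vanish. We use the same letters for symbols and for blocks. Logarithms are to
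base $2$, and $\lfloor\cdot\rfloor$ acts on each coordinate. Constants in
$O(\cdot)$ may depend on $\mathbf H$, but not on $n$, $P$, or $K$.

\begin{Definition}
Let $K$ be a given function of $P$. The DoF region $\mathcal D$ is the closure
of the set of limits of $(R_1,R_2,R_3)/(\frac12\log P)$ as $P\to\infty$, where
the rate triple is achievable at each $P$. We write $\mathcal D_0$ for the
region with $K=0$.
\end{Definition}

Both regions are convex and contain the unit vectors~\cite{costa}. Fixing the
best realization of the state turns a code for \eqref{eq_model} into a
state-free code, so $\mathcal D\subseteq\mathcal D_0$. A two-user IC with a
nonzero cross gain has one DoF~\cite{etw}, so $d_i+d_j\le1$ on $\mathcal D_0$
for $i\ne j$.

\begin{Definition}
For $d_1,d_2\ge0$ with $d_1+d_2\le1$, put $\delta=1-d_1-d_2$ and
$d_*=\min\{d_1,d_2\}$. The gain over time division is
\[
\Gamma(d_1,d_2)=\max\{d_3:(d_1,d_2,d_3)\in\mathcal D\}-\delta .
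\]
The function $\Gamma_0$ is defined in the same way from $\mathcal D_0$.
\end{Definition}

The function $\Gamma$ determines $\mathcal D$, and the facts above give
\begin{equation}\label{eq_trivial}
0\le\Gamma\le\Gamma_0\le d_* .
\end{equation}

\subsection{The Uncancellable Case}
If transmitter $j$ adds $-\gamma_jS$ to its signal as in~\cite{zjc}, the state
disappears from all outputs exactly when $\mathbf H\gamma=(1,1,1)^T$. We call
the channel \emph{uncancellable} if this system has no real solution. Since
$h_{33}\ne0$, this happens if and only if
$(h_{21},h_{22})=\zeta(h_{11},h_{12})$ for some $\zeta\ne1$. Define the
cross-ratio
\[
\lambda=\frac{h_{31}h_{12}}{h_{32}h_{11}} .
\]
If $\lambda$ is rational, write $\lambda=p/q$ in lowest terms. Otherwise put
$(p,q)=(\lambda,1)$. Rescaling inputs and outputs brings an uncancellable
channel to the form
\begin{equation}\label{eq_standard}
\begin{aligned}
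Y_i&=X_1+X_2+\alpha_iS+Z_i,\qquad i=1,2,\qquad \alpha_1\ne\alpha_2,\\
Y_3&=pX_1+qX_2+X_3+\alpha_3S+Z_3 .
\end{aligned}
\end{equation}
Here the power limits and noise variances have been multiplied by positive
constants that depend only on $\mathbf H$.

\subsection{Elementary Tools}\label{sec_tools}
Two standard estimates follow from the Gaussian maximum-entropy property. If
$U\in\mathbb Z^n$ and $\mathbb E\|U\|^2\le nb$, then
\begin{equation}\label{eq_E1}
H(U)\le\tfrac n2\log\left(2\pi e(b+\tfrac1{12})\right).
\end{equation}
If $Y=F+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$ is independent of $(M,F,U)$,
and the real vector $U$ satisfies $\mathbb E\|F-U\|^2\le nb$, then
\begin{equation}\label{eq_E2}
H(M|U)-H(M|Y)\le I(M;Y|U)\le h(Y-U)-h(Z)\le\tfrac n2\log(1+b/\sigma^2).
\end{equation}

Our schemes for \eqref{eq_standard} work symbol by symbol. The users draw
independent uniform symbols $u,v,w$, and each input is a function of the user's
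symbol and the current state. This creates a memoryless IC without state, on
which random codes achieve $I(u;Y_1)$, $I(v;Y_2)$, and $I(w;Y_3)$. The inputs
will have amplitude $O(G^N)$ for a fixed integer $G$, so the power limits allow
$N=\frac12\log P/\log G-O(1)$. By \eqref{eq_E1}, an integer $\bar Y$ with
$\mathbb E(Y-\bar Y)^2=O(1)$ satisfies $H(\bar Y|Y)=O(1)$. A receiver may
therefore be given such an integer at no cost in DoF.

Suppose that $pX_1+qX_2=V_0+V$, where $V_0$ is a function of $S$ and $V$ is
discrete. User $3$ takes $w$ uniform modulo $G^N$ and sends
$X_3=(w-\lfloor V_0+\alpha_3S\rfloor)\bmod G^N$. Then $H(w|Y_3,V)=O(1)$, and
hence
\begin{equation}\label{eq_user3}
I(w;Y_3)\ge N\log G-H(V)-O(1).
\end{equation}

\section{Channels in Which the State Costs No DoF}\label{sec_free}
The first result is an elementary combination of active
cancellation~\cite{zjc} with modulo reduction~\cite{esz}. It explains why we
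concentrate on the uncancellable case.

\begin{Theorem}\label{thm_cancel}
If $\mathbf H\gamma=(1,1,1)^T$ has a solution, then $\mathcal D=\mathcal D_0$
for every choice of $K$.
\end{Theorem}
\begin{proof}
Let $P\ge1$ and $\theta=\sqrt P/\max_j|\gamma_j|$. Let $\tilde S$ be $S$
reduced modulo $\theta$ to $[-\theta/2,\theta/2)^n$. Given a state-free code
with codewords $x_j(M_j)$, send $X_j=\frac12x_j(M_j)-\gamma_j\tilde S$, which
has norm at most $\sqrt{nP}$. Put $F=\sum_jh_{ij}x_j(M_j)$ and
$\tilde Y=\frac12F+Z_i$. Since $Y_i-\tilde Y\in\theta\mathbb Z^n$, the pair
$(Y_i,\lfloor\tilde Y/\theta\rfloor)$ determines $\tilde Y$. Its second
component has entropy $O(n)$ by \eqref{eq_E1}. Using \eqref{eq_E2} with
$U=2\tilde Y$ and a fresh unit-variance noise $Z$, we get
\[
H(M_i|Y_i)\le H(M_i|\tilde Y)+O(n)\le H(M_i|F+Z)+O(n).
\]
Random outer codes over the message alphabets thus achieve the state-free rates
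to within $O(1)$.
\end{proof}

\begin{Theorem}\label{thm_irrational}
If the channel is uncancellable and $\lambda$ is irrational, then
$\Gamma=\Gamma_0=d_*$ for every choice of $K$. Equivalently,
$\mathcal D=\mathcal D_0$ is the polytope of non-negative triples with
$d_i+d_j\le1$ for all $i\ne j$.
\end{Theorem}
Appendix~\ref{app_irrational} contains the proof. It adds pre-subtraction of
the state to a digit scheme of the kind used in~\cite{eo,wsv}.

\section{An Inverse Theorem for the First Two Users}\label{sec_inverse}
The next theorem involves only users $1$ and $2$, and concerns an integer
version of their channel. One should read $L$ as the capacity of a block and
$\Delta$ as the part of it that the code wastes.

\begin{Theorem}\label{thm_inverse}
Let $M_1,M_2,S$ be independent, where $S$ is a real random vector and $M_i$ is
finite-valued with entropy $r_i$. Let $A=a(M_1,S)$, $B=b(M_2,S)$, and two
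functions $S_1,S_2$ of $S$ take values in $\mathbb Z^n$ and have finite
entropy. Put $Y_i=A+B+S_i$, and suppose that
\begin{equation}\label{eq_hyp}
H(Y_i)\le L,\quad H(M_i|Y_i)\le\Delta\quad(i=1,2),\qquad r_1+r_2\ge L-\Delta .
\end{equation}
Then, for all nonzero integers $p,q$ and every integer $k\ge1$,
\begin{equation}\label{eq_inverse}
H(pA+qB\,|\,S)\ge L-\tau\,(12\varepsilon+\Delta'),
\end{equation}
where
\[
\tau=6+5\log|pq|,\qquad
\varepsilon=\frac{\min\{r_1,r_2\}}{k}+2^{k+3}\Delta,\qquad
\Delta'=\big(L-H(S_2-S_1)\big)^+ .
\]
\end{Theorem}

\begin{Remark}
If the code wastes little and the states at the two receivers differ by almost
full entropy, then every fixed combination $pA+qB$ has almost full entropy,
even given the state. In other words, the two signals cannot align.
\end{Remark}

\begin{Remark}
The proof, in Appendix~\ref{app_inverse}, runs as follows. Near capacity, the
pair $(M_2,Y_2)$ says little about $S$. We may therefore resample $S$ and $M_2$
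alternately, and obtain a random walk whose steps are almost independent of its
position. Stopped at a suitable time, the walk produces a variable $J$ such
that, given $(S,J)$, both $A$ and $A+B$ behave like cosets: subtracting an
independent copy hardly increases their entropy. This property is insensitive
to dilation by $p$ and $q$.
\end{Remark}

\section{The Uncancellable Channel with a Rational Cross-Ratio}\label{sec_rational}
Throughout this section the channel is uncancellable and $\lambda=p/q$ in
lowest terms, with $|pq|\ge2$. Define
\[
\Phi(d_1,d_2)=\frac{d_*\log|pq|}{\log\left(|pq|+d_*/\delta\right)}
\quad\text{if }\delta>0,\qquad \Phi(d_1,d_2)=0\quad\text{if }\delta=0 .
\]

\begin{Theorem}\label{thm_main}
Let $K\ge P$. For all $d_1,d_2\ge0$ with $d_1+d_2\le1$,
\[
\frac{1}{72}\,\Phi\le\Gamma\le6000\,\Phi,
\qquad\text{whereas}\qquad \frac{d_*}{2}\le\Gamma_0\le d_* .
\]
\end{Theorem}

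\begin{Corollary}\label{cor_shape}
Let $K\ge P$. The triple $(\frac12,\frac12,\frac14)$ lies in $\mathcal D_0$,
but every point of $\mathcal D$ with $d_1+d_2=1$ has $d_3=0$. Moreover,
$\mathcal D$ is not a semialgebraic set, and in particular not a polytope.
\end{Corollary}
\begin{proof}
The first two claims follow from the case $\delta=0$. If $\mathcal D$ were
semialgebraic, so would be the function
$\delta\mapsto\Gamma(\frac{1-\delta}2,\frac{1-\delta}2)$. A semialgebraic
function that tends to $0$ as $\delta\downarrow0$ is $O(\delta^c)$ for some
$c>0$~\cite{bcr}. This function, however, is of exact order
$1/\log(1/\delta)$.
\end{proof}

\begin{Remark}
A concrete example, with $\lambda=2$, is
\[
Y_1=X_1+2X_2+S+Z_1,\quad Y_2=2X_1+4X_2+S+Z_2,\quad Y_3=X_1+X_2+X_3+S+Z_3 .
\]
For fixed $\delta>0$ and $|pq|\to\infty$, the function $\Phi$ tends to $d_*$,
which is the gain in the irrational case. We have not tried to optimize the
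constants.
\end{Remark}

For weaker states, the next theorem determines $\Gamma$ to within an absolute
constant times $\log|pq|$. For fixed gains, $\Gamma$ is thus of order
$\Phi+\min\{d_*,1-\beta\}$.

\begin{Theorem}\label{thm_weak}
Let $K=P^\beta$ with $0\le\beta\le1$. Then
\[
\max\left\{\frac{\Phi}{72},\ \frac{\min\{2d_*,1-\beta\}}{4}\right\}
\le\Gamma\le\min\big\{d_*,\ 6000\,\Phi+11(1-\beta)\log|pq|\big\}.
\]
\end{Theorem}

The three subsections below prove Theorems~\ref{thm_main} and~\ref{thm_weak}
together. All bounds are symmetric in users $1$ and $2$. After exchanging these
users and changing the signs of $Y_3$ and $X_3$ if necessary, we may assume
$p>|q|\ge1$ in \eqref{eq_standard}.

\subsection{Outer Bound}
If $K>P$, write $S$ as a sum of independent Gaussian sequences with variances
$P$ and $K-P$, and fix the best realization of the second. This gives a code
for $K=P$ with no larger error probability. It therefore suffices to treat
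$K=P^\beta$ with $\beta\le1$.

Take achievable rates at a power $P\ge1$, and a code so long that
$H(M_i|Y_i)\le n$ for all $i$. Put $A=\lfloor X_1\rfloor$,
$B=\lfloor X_2\rfloor$, $S_i=\lfloor\alpha_iS\rfloor$, and
\[
\bar Y_i=A+B+S_i\quad(i=1,2),\qquad \bar Y_3=pA+qB+\lfloor X_3\rfloor+S_3 .
\]
By \eqref{eq_E1} and \eqref{eq_E2}, for $i=1,2,3$ we have
$H(\bar Y_i)\le L:=\frac n2\log P+O(n)$ and $H(M_i|\bar Y_i)=O(n)$. Hence
\eqref{eq_hyp} holds for $\bar Y_1,\bar Y_2$ with
$\Delta=n(\frac12\log P-R_1-R_2)^++O(n)$. The vector $S_2-S_1$ confines
$(\alpha_2-\alpha_1)S$ to a cube of side $2$, so
\[
H(S_2-S_1)\ge h\big((\alpha_2-\alpha_1)S\big)-n\ge\tfrac{\beta n}2\log P-O(n).
\]
This is where $\alpha_1\neq\alpha_2$ is used. For user $3$,
\[
nR_3-O(n)\le I(M_3;\bar Y_3)\le I(M_3;\bar Y_3|S)\le L-H(pA+qB|S).
\]
Apply Theorem~\ref{thm_inverse}, divide by $\frac n2\log P$, and let
$P\to\infty$ with $k$ fixed. Since $\tau\le11\log|pq|$, every point of
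$\mathcal D$ satisfies
\begin{equation}\label{eq_family}
d_3\le11\log|pq|\left(12\Big(\frac{d_*}{k}+2^{k+3}\delta\Big)+1-\beta\right)
\qquad\text{for all }k\ge1 .
\end{equation}

If $\delta=0$, let $k\to\infty$. Otherwise put $y=d_*/\delta$. If $y\le|pq|$,
then $\log(|pq|+y)\le2\log|pq|$, and \eqref{eq_trivial} gives
$\Gamma\le d_*\le2\Phi$. If $y>|pq|$, choose $k=\lceil\frac12\log y\rceil$.
Using $\log y\le1.1\sqrt y$ and $|pq|+y\le y^2$, we obtain
\[
\frac{d_*}{k}+2^{k+3}\delta\le\frac{2d_*}{\log y}+\frac{16d_*}{\sqrt y}
\le\frac{20d_*}{\log y}\le\frac{40d_*}{\log(|pq|+y)} .
\]
As $11\cdot12\cdot40<6000$, the upper bounds in both theorems follow from
\eqref{eq_family} and \eqref{eq_trivial}.

\subsection{Scheme with Long Digits}
We now show that $\Gamma\ge\Phi/72$ for every $K$. The state cannot be removed
from both receivers. It can, however, be shifted so that each receiver sees it
only in the digit positions of its own transmitter, where it is pre-subtracted.
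What remains is the effect of carries, which are rarely harmful if the digits
are long.

Fix an integer $Q\ge16p$, and put
\[
G=pQ^2,\qquad \eta=\frac{4p}{Q},\qquad \ell=\frac{\log p}{\log G}.
\]
All digits below are integers, sums run over $0\le i<N$, and
$S_j=\lfloor\alpha_jS\rfloor$.

\emph{State splitting:} The numbers $pQ\rho-\sigma$ with $0\le\rho<Q$ and
$0\le\sigma<pQ$ form a complete residue system modulo $G$. Hence there are
digits $\rho_i,\sigma_i$ in these ranges such that
$S_2-S_1\equiv\sum G^i(pQ\rho_i-\sigma_i)\pmod{G^N}$. Let
$T=(\sum G^i\sigma_i-S_1)\bmod G^N$. Then
\[
T+S_1\equiv\sum G^i\sigma_i,\qquad T+S_2\equiv\sum G^ipQ\rho_i\pmod{G^N}.
\]

\emph{Encoding:} User $1$ has independent uniform digits $u_i$ modulo $pQ$, and
user $2$ has independent uniform digits $v_i$ modulo $Q$. Since $p$ and $q$ are
coprime, there are unique $a_i,b_i\in[0,Q)$ and $c_i\in[0,p)$ with
\[
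a_i+qQc_i+\sigma_i\equiv u_i\pmod{pQ},\qquad b_i+\rho_i\equiv v_i\pmod Q .
\]
These digits are uniform on their ranges for every value of the state. The
inputs are
\[
X_1=T+\sum G^i(a_i+qQc_i),\qquad X_2=\sum G^ipQb_i .
\]

\emph{Decoding:} Receiver $j\in\{1,2\}$ may be given $\bar Y_j=X_1+X_2+S_j$.
Modulo $G^N$, this equals $\sum G^iy_i$, where
\[
y_i=a_i+qQc_i+\sigma_i+pQb_i\quad(j=1),\qquad
y_i=a_i+Q\big(qc_i+p(b_i+\rho_i)\big)\quad(j=2).
\]
The $i$th base-$G$ digit of $\bar Y_j\bmod G^N$ is $(y_i+\chi_i)\bmod G$, where
the carries satisfy $\chi_0=0$ and
$\chi_{i}=\lfloor(y_{i-1}+\chi_{i-1})/G\rfloor$. Since $|y_i|\le3G$, induction
gives $|\chi_i|\le4$.

At receiver $1$ we have $|y_{i-1}+\chi_{i-1}-pQb_{i-1}|\le p^2Q+4<2p^2Q$. Thus
$\chi_i=0$ whenever $2p\le b_{i-1}\le Q-2p$. In that case the $i$th digit,
reduced modulo $pQ$, equals $u_i$.

At receiver $2$, suppose that $4\le a_i\le Q-5$, so that $0\le a_i+\chi_i<Q$.
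Dividing the $i$th digit by $Q$ and rounding down gives $qc_i+p(b_i+\rho_i)$
modulo $pQ$. Its residue modulo $p$ determines $c_i$, and $v_i$ follows.

\emph{Rates:} Each $u_i$ and each $v_i$ is read wrongly with probability at
most $\eta$. By Fano's inequality, its equivocation is at most
$\eta\log(e/\eta)+\eta\log(pQ)\le\eta\log G$. The interference at receiver $3$
is
\[
pX_1+qX_2=pT+p\sum G^i\big(a_i+qQ(b_i+c_i)\big),
\]
where the sum takes at most $(Q(Q+p))^N$ values. By \eqref{eq_user3} and
$\log(1+p/Q)\le\eta$, the users achieve at least
\begin{equation}\label{eq_point}
\left(\frac{1+\ell}{2}-\eta,\ \ \frac{1-\ell}{2}-\eta,\ \ \ell-\eta\right)
\end{equation}
degrees of freedom.

\emph{Time sharing:} We may assume $\delta>0$. Put $x=|pq|+d_*/\delta$ and
$Q=\lceil x^{12}\rceil$. Then $2\le p\le x$, $G\le x^{27}$, and
$Q\ge8pd_*/\delta$. The last inequality says that $2\eta d_*\le\delta$. Use
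\eqref{eq_point} for a fraction $d_*$ of the time, and then let users $1$ and
$2$ transmit alone until they reach $d_1$ and $d_2$. A fraction
$\delta-2\eta d_*\ge0$ of the time is left for user $3$, so
$\Gamma\ge d_*(\ell-3\eta)$. Finally,
$48p\log G\le1296\,x\log x\le x^{12}\le Q$ gives $3\eta\le\ell/4$. Together
with $p^2\ge|pq|$, this yields
\[
\Gamma\ge\frac34\,d_*\,\frac{\log|pq|}{54\log x}=\frac{\Phi}{72}.
\]

\subsection{Scheme with Short Digits}
Without the state, carries can be undone exactly, and we use short digits as
in~\cite{eo}. Let $G=p^2$, let $b_i,c_i$ be independent and uniform on
$\{0,\dots,p-1\}$, and send
\[
X_1=q\sum G^ic_i,\qquad X_2=p\sum G^ib_i,\qquad X_3=w .
\]
The numbers $qc+pb$ with $0\le b,c<p$ are distinct modulo $G$. Hence $X_1+X_2$
determines all digits, starting from the lowest. Further,
$pX_1+qX_2=pq\sum G^i(b_i+c_i)$ and $H(b_i+c_i)\le\frac32\log p$. This is an
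equality for $p=2$, and follows from $(2p-1)^2\le p^3$ for $p\ge3$. By
\eqref{eq_user3}, the scheme achieves $(\frac12,\frac12,\frac14)$.

Now let $K\le P^\beta$, $0<\theta\le1-\beta$, and
$E=\lceil P^{(1-\theta)/2}\rceil$. Design the preceding scheme for a power of
order $P^\theta$, and multiply its inputs by $E$. In addition, one user $j$
adds $(w'-\lfloor\alpha_jS\rfloor)\bmod E$ to its input, where $w'$ is uniform
modulo $E$. Since $E^2\ge K$, each $Y_i/E$ is within bounded mean-square
distance of the noiseless integer output of the state-free scheme. That scheme
therefore keeps its rates up to $O(1)$. The gains in \eqref{eq_standard} are
integers, so $Y_j$ is also within bounded mean-square distance of an integer
congruent to $w'$ modulo $E$. Hence $\theta(\frac12,\frac12,\frac14)$ is
achievable with $1-\theta$ further DoF for any one user.

Take $\theta=\min\{2d_*,1-\beta\}$; if this is $0$, there is nothing to prove.
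Time sharing over $j$ divides the further DoF as
$(d_1-\frac\theta2,\,d_2-\frac\theta2,\,\delta)$, which gives
$\Gamma\ge\theta/4$. The case $K=0$, $\beta=0$ gives $\Gamma_0\ge d_*/2$. This
completes the proofs of Theorems~\ref{thm_main} and~\ref{thm_weak}.

\section{Conclusion}\label{sec_conclusion}
For the channel \eqref{eq_model} with $K\ge P$ and $\lambda\ne\pm1$, the state
shrinks the DoF region if and only if active cancellation is impossible and
$\lambda$ is rational. In that case we found the gain over time division to
within absolute constant factors, and the boundary has a logarithmic
singularity along $d_1+d_2=1$. We have not determined the leading constant at
this singularity, or whether the sum DoF of this channel decrease. The
uncancellable cases $\lambda=\pm1$, and singular channels in which all nine
gains are nonzero, are not covered by our classification.

\appendices
\section{Proof for Theorem \ref{thm_irrational}}\label{app_irrational}
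By \eqref{eq_trivial} and time sharing, it suffices to achieve
$(\frac12,\frac12,\frac12)$. There are reduced fractions $a/m$ with $m$
arbitrarily large and $|\lambda-a/m|\le m^{-2}$. Fix one and put $G=m^2$. In
this appendix the implied constants do not depend on $m$. As $l$ runs over $m$
consecutive integers, $la/m$ runs over all multiples of $1/m$ modulo $1$. This
has two consequences.
\begin{enumerate}
\item[(i)] Every real number is within $2/m$ of some $k+l\lambda$ with
$k,l\in\mathbb Z$ and $0\le l<m$.
\item[(ii)] An interval of length $O(1/m)$ contains $k+l\lambda$ for only
$O(1)$ integer pairs with $0\le l<2m$.
\end{enumerate}

\emph{Encoding:} For $j=1,2$, apply (i) greedily from the highest digit down.
At each stage the rescaled remainder is at most $2G/m=2m$ in absolute value, so
\[
\alpha_jS\bmod mG^{N-1}=\sum_{i=0}^{N-1}G^i(k_{ji}+l_{ji}\lambda)+O(1/m),
\qquad k_{ji}=O(m),\quad 0\le l_{ji}<m .
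\]
With $u_i,v_i$ independent and uniform modulo $m$, put
$a_i=(u_i-k_{1i})\bmod m$ and $b_i=(v_i-l_{2i})\bmod m$. Send
$X_1=\sum G^ia_i$ and $X_2=\lambda\sum G^ib_i$.

\emph{Decoding:} Modulo $mG^{N-1}$, the output $Y_j$ equals
$\Xi_j+Z_j+O(1/m)$, where
\[
\Xi_j=\sum_{i=0}^{N-1}G^i\big((a_i+k_{ji})+(b_i+l_{ji})\lambda\big)=O(mG^{N-1}).
\]
Therefore $H(\lfloor m\Xi_j\rfloor\,|\,Y_j)\le\log m+O(1)$. The terms of index
below $i$ add up to $O(G^i/m)$. Given $\lfloor m\Xi_j\rfloor$ and the terms of
index above $i$, (ii) thus leaves $O(1)$ possibilities for the pair
$(a_i+k_{ji},\,b_i+l_{ji})$. This pair determines $u_i$ if $j=1$, and $v_i$ if
$j=2$. Users $1$ and $2$ consequently achieve $(N-1)\log m-O(N)$.

The interference $\lambda X_1+X_2=\lambda\sum G^i(a_i+b_i)$ takes at most
$(2m)^N$ values, so user $3$ achieves $N\log m-O(N)$ by \eqref{eq_user3}. Each
user obtains $\frac12-O(1/\log m)$ DoF, and we let $m\to\infty$.

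\section{Proof for Theorem \ref{thm_inverse}}\label{app_inverse}
The choice of a stopping time by doubling is modeled on the asymmetric
Balog--Szemer\'edi--Gowers theorem~\cite[Sec.~2.6]{tv}, and Step~3 adapts
Tao's weak entropic version of that theorem's symmetric
form~\cite[Lemma~3.3]{tao}. We prove everything that is used.

\subsection{Entropy Inequalities for Sums}
If $F_0$ is a function of $F_1$ and also a function of $F_2$, then
submodularity gives
\begin{equation}\label{eq_submod}
H(F_0)+H(F_1,F_2)\le H(F_1)+H(F_2).
\end{equation}
Let $X,Y,Z\in\mathbb Z^n$ have finite entropy, with $Y$ independent of the pair
$(X,Z)$. Taking $F_1=(X-Y,Y-Z)$ and $F_2=(X,Z)$ yields Ruzsa's triangle
inequality (see~\cite{tao}):
\begin{equation}\label{eq_triangle}
H(X-Z)\le H(X-Y)+H(Y-Z)-H(Y).
\end{equation}
Here $X$ and $Z$ may be dependent. Write $D(X)=H(X-X')-H(X)$, where $X'$ is an
independent copy of $X$. Bounds of the following type are
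known~\cite{bukh,wsv}.

\begin{Lemma}\label{lem_dilate}
For nonzero integers $p,q$, we have $H(pX-qX')\le H(X)+\tau D(X)$.
\end{Lemma}
\begin{proof}
Let $X''$ be a third independent copy, $D=D(X)$, and $f(m)=H(X-mX')-H(X)$ for
$m\ne0$. The data processing inequality $I(X'';X-X'-X'')\le I(X'';X-X'')$
gives, as in~\cite{kv},
\[
H(X'+X'')\le H(X-X'-X'')\le H(X)+2D .
\]
Thus $f(1)=D$ and $f(-1)\le2D$. Applying \eqref{eq_triangle} to the triples
$(X-X',X'',mX')$ and $(X,mX'',mm'X')$ gives
\[
f(m+1)\le f(m)+2D\quad(m\ge1),\qquad f(mm')\le f(m)+f(m').
\]
Hence $f(2)\le3D$, and both $f(2m)$ and $f(2m+1)$ are at most $f(m)+5D$ for
$m\ge1$. By induction $f(m)\le(1+5\log m)D$ for $m\ge1$, and so
$f(m)\le(3+5\log|m|)D$ for all $m\ne0$. Finally, \eqref{eq_triangle} for
$(pX,X'',qX')$ gives $H(pX-qX')\le H(X)+f(p)+f(q)$.
\end{proof}

\subsection{Proof of the Theorem}
By symmetry, assume $r_1\le r_2$. Put $W=A+B$, and note that
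$16\Delta\le\varepsilon$. From $H(Y_i|M_i)=H(Y_i)-r_i+H(M_i|Y_i)$ and
\eqref{eq_hyp},
\begin{equation}\label{eq_P1}
H(Y_1|M_1)\le r_2+2\Delta,\qquad H(Y_2|M_2)\le r_1+2\Delta .
\end{equation}
Since $(W,S)$ determines both outputs,
\begin{equation}\label{eq_P2}
H(M_1,M_2|W,S)\le2\Delta,\qquad L\ge H(W|S)\ge r_1+r_2-2\Delta\ge L-3\Delta .
\end{equation}
Also $H(M_1|A,S)=H(M_1|A,S,M_2)\le\Delta$, so $H(A|S)\ge r_1-\Delta$ and
\begin{equation}\label{eq_P3}
\iota:=I(S;M_2,Y_2)=H(Y_2|M_2)-H(A|S)\le3\Delta .
\end{equation}

\emph{Step 1: A random walk.}
Let $\Omega_u=(\Lambda_u,\Pi_u)$, $u\ge0$, be the Markov chain in which the
even terms are distributed as $(M_2,Y_2)$, the odd terms are distributed as
$(S,A+S_2)$, and any two neighbors have the joint law of these two pairs. Since
$Y_2-(A+S_2)=b(M_2,S)$, the displacement $\Pi_u-\Pi_0$ is a function of the
labels $\Lambda_0,\dots,\Lambda_u$. By the Markov property,
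\begin{equation}\label{eq_label}
I(\Lambda_u;\Omega_0,\dots,\Omega_{u-1})=I(\Lambda_u;\Omega_{u-1})=
\begin{cases}\iota,&u\text{ odd},\\0,&u\ge2\text{ even}.\end{cases}
\end{equation}
The chain rule then gives
\begin{equation}\label{eq_disp}
I(\Pi_u-\Pi_0;\Pi_0\,|\,\Lambda_0,\Lambda_u)
\le I(\Lambda_1,\dots,\Lambda_u;\Omega_0)\le\lceil u/2\rceil\,\iota .
\end{equation}

For $u\ge1$ put $I_u=I(\Omega_0;\Omega_u)$ and
$H_u=H(\Pi_u|\Lambda_u,\Omega_0)$. The sequence $I_u$ is non-negative and
non-increasing, and $I_1=H(Y_2|M_2)\le r_1+2\Delta$. Expanding
$I_u=I(\Omega_0;\Lambda_u)+H(\Pi_u|\Lambda_u)-H_u$ shows that
\[
H_u=I_1-I_u\quad(u\text{ even}),\qquad H_u\ge I_1-I_u-\iota\quad(u\text{ odd}).
\]
The odd times $t_j=2^{j+1}-3$ satisfy $t_1=1$ and $t_{j+1}=2t_j+3$. By
telescoping, some $t=t_j$ with $j\le k$ has $I_t-I_{2t+3}\le I_1/k$. Fix this
$t$ and put $\kappa=H_t$. For $u\in\{t+1,2t+2\}$ we have
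$H_u\le\kappa+I_1/k+\iota$. Since $t+2\le2^{k+1}-1$, it follows that
\begin{equation}\label{eq_plateau}
H_u+(t+1)\iota\le\kappa+\varepsilon,\qquad u\in\{t+1,\,2t+2\}.
\end{equation}

Return to the original variables, and generate $J=(\Lambda,\Pi)$ from
$(S,A+S_2)$ according to the law of $\Omega_0$ given $\Omega_t$, using fresh
randomness. Then $\big(J,(S,A+S_2),(M_2,Y_2)\big)$ is distributed as
$(\Omega_0,\Omega_t,\Omega_{t+1})$. The message $M_2$ is independent of
$(J,S,M_1)$. The label $\Lambda$ is independent of $(M_1,M_2,S)$, because
$\Lambda_0$ is independent of $\Omega_1$ and hence of $\Omega_t$. Moreover,
\begin{equation}\label{eq_J}
H(A|S,J)=\kappa,\qquad \kappa\le H(Y_2|M_2,J)\le\kappa+\varepsilon,\qquad
I(S;J)\le3\Delta .
\end{equation}
The lower bound in the middle comes from conditioning on $S$, and the two upper
bounds come from \eqref{eq_plateau} and \eqref{eq_label}. Let $(M_1',M_2')$ and
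$(M_1'',M_2'')$ be further copies of $(M_1,M_2)$, all three conditionally
independent given $(S,J)$. Primes on other variables refer to these copies.

\emph{Step 2: Differences of $A$.} We claim that
\begin{equation}\label{eq_A}
H(A-A'|J)\le\kappa+2\varepsilon .
\end{equation}
It matters in Step~3 that $S$ does not appear in the conditioning. Put
$\tilde Y=A'+B+S_2$. Then $A-A'=Y_2-\tilde Y$, and $(J,M_2,\tilde Y)$ has the
law of $(J,M_2,Y_2)$. Draw $(M^\circ,Y^\circ)$ from the law of $(M_2,Y_2)$
given $J$, using fresh randomness.

The even terms of the walk form a stationary reversible chain, since $\Omega_0$
and $\Omega_2$ are conditionally i.i.d.\ given $\Omega_1$. Hence
$\big((M^\circ,Y^\circ),J,(M_2,Y_2)\big)$ is distributed as
$(\Omega_0,\Omega_{t+1},\Omega_{2t+2})$. By \eqref{eq_disp} and
\eqref{eq_plateau},
\[
H(Y_2-Y^\circ|M_2,M^\circ)\le H_{2t+2}+(t+1)\iota\le\kappa+\varepsilon ,
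\]
and the same holds with $\tilde Y$ in place of $Y_2$. Given
$(J,M_2,M^\circ)$, the variable $Y^\circ$ is independent of $(Y_2,\tilde Y)$,
and its conditional entropy is at least $\kappa$ by \eqref{eq_J}. Thus
\eqref{eq_triangle} gives
\[
H(A-A'|J,M_2,M^\circ)\le2(\kappa+\varepsilon)-\kappa .
\]
This proves \eqref{eq_A}, because $(M_2,M^\circ)$ is independent of $A-A'$
given $J$.

\emph{Step 3: Differences of $W$.} We claim that
\begin{equation}\label{eq_W}
H(W-W'|S,J)-H(W|S,J)\le7\varepsilon+\Delta' .
\end{equation}
Put $C=(J,M_1'')$ and $\nu=r_2+\kappa$. We need four estimates. First, by
\eqref{eq_J},
\[
H(Y_2|C)\le r_2+H(Y_2|M_2,J)\le\nu+\varepsilon .
\]
Second, $Y_1=(A''+B+S_1)+(A-A'')$, and $(M_1'',A''+B+S_1)$ has the law of
$(M_1,Y_1)$. So \eqref{eq_P1} and \eqref{eq_A} give
\[
H(Y_1|C)\le H(Y_1|M_1)+H(A-A''|J)\le\nu+2\Delta+2\varepsilon .
\]
Third, $H(M_1|S,J)\ge\kappa$ implies
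$I(S;C)=I(S;J)+I(S;M_1|J)\le3\Delta+r_1-\kappa$. With \eqref{eq_P2}, this gives
\[
H(S_2-S_1|C)\ge L-\Delta'-I(S;C)\ge\nu-5\Delta-\Delta' .
\]
Fourth, again by \eqref{eq_P2},
\[
H(W|S,J)\ge H(M_1,M_2|S,J)-2\Delta\ge\nu-2\Delta .
\]
Each of the pairs $(Y_1,Y_1')$ and $(Y_2,Y_2')$ determines $W-W'$. Together
they determine $S_2-S_1$, so
\[
H(Y_1,Y_1',Y_2,Y_2'|C)\ge H(S_2-S_1|C)+H(W,W'|S,C)=H(S_2-S_1|C)+2H(W|S,J).
\]
Also $H(W-W'|S,J)=H(W-W'|S,C)\le H(W-W'|C)$. By \eqref{eq_submod},
conditioned on $C$, the left side of \eqref{eq_W} is therefore at most
\[
2H(Y_1|C)+2H(Y_2|C)-H(S_2-S_1|C)-3H(W|S,J)\le6\varepsilon+15\Delta+\Delta' .
\]
This proves \eqref{eq_W}.

\emph{Step 4: Changing the coefficients.}
Put $V=pA+qB$ and $\xi=V-pW'$. Condition for the moment on a value of $(S,J)$,
so that $A$, $B$, and $W'$ are independent. For every $F$ independent of $A$,
inequality \eqref{eq_triangle} and Lemma~\ref{lem_dilate} give
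\[
|H(pA+F)-H(qA+F)|\le H(pA-qA')-H(A)\le\tau D(A).
\]
The choice $F=qB$ gives $H(W)\le H(V)+\tau D(A)$. The choice $F=qB-pW'$,
followed by Lemma~\ref{lem_dilate} for $W$, gives
$H(\xi)\le H(W)+\tau D(W)+\tau D(A)$. Now average over $(S,J)$. The mean of
$D(A)$ is at most $2\varepsilon$ by \eqref{eq_A}, and the mean of $D(W)$ is
bounded by \eqref{eq_W}. Hence
\begin{equation}\label{eq_xi}
H(\xi|S,J)-H(V|S,J)\le\tau(11\varepsilon+\Delta').
\end{equation}

It remains to remove $J$. Put $U=A+S_2-\Pi$ and $U'=A'+S_2-\Pi$, so that
$\xi=p(U-U')+qB-pB'$. The pair $(M_2,M_2')$ is independent of $(U,U',S,J)$, and
$U,U'$ are conditionally i.i.d.\ given $(S,\Lambda,\Pi)$. By \eqref{eq_disp}
with $u=t$,
\begin{equation}\label{eq_remove}
I(\xi;\Pi|S,\Lambda)\le I(U,U';\Pi|S,\Lambda)\le2I(U;\Pi|S,\Lambda)\le(t+1)\iota .
\end{equation}
Any two of $V$, $W'$, and $\xi$ determine the third. Furthermore,
$H(W'|S,\Lambda)=H(W|S)$, and $V$ is independent of $W'$ given $(S,J)$.
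Therefore
\begin{align*}
H(V|S)&\ge H(V|\xi,S,\Lambda)\\
&=H(W'|S,\Lambda)+H(V|W',S,\Lambda)-H(\xi|S,\Lambda)\\
&\ge H(W|S)+H(V|S,J)-H(\xi|S,J)-(t+1)\iota\\
&\ge L-3(t+2)\Delta-\tau(11\varepsilon+\Delta'),
\end{align*}
where the third line uses \eqref{eq_remove}, and the last uses \eqref{eq_P2},
\eqref{eq_P3}, and \eqref{eq_xi}. Since $3(t+2)\Delta\le\varepsilon$, inequality
\eqref{eq_inverse} follows.

\end{document}
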